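# Sequential Maximum Entropy from Four Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rules that select one distribution from a polytope of distributions, given a causal graph. We impose four principles, for all finite domains and all polytopes: renaming, obstinacy, system independence, and the irrelevance of a new childless variable with a known probability table. None of them mentions entropy. We prove that they force the sequential maximum entropy model on every credal network, including its conditional independencies. More generally, they force a distribution that factorizes along the causal order exactly when it is the sequential model for every topological ordering. We then show that every rule obeying the principles has a *hidden clock*, which ranks all variables in time. For constraints on single-variable marginals, and for constraints on path marginals when the graph is a forest, the rule maximizes weighted entropies in the order of this clock. Hence, unless the causal order is layered, every such rule gives some variable absolute priority over a causally unrelated one.

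## 1 INTRODUCTION

An agent who knows only some constraints on a distribution may still have to commit to a single one. The strongest argument for maximizing entropy is then axiomatic: no other rule obeys certain consistency requirements. Results of this kind are due to Shore and Johnson [12], Tikochinsky et al. [14], Paris and Vencovská [9], Csiszár [1], and recently Trésor et al. [15].

Causal knowledge undermines this argument. Under maximum entropy, merely learning how an effect responds to its causes changes our beliefs about the causes [10, 2]. Building on Hunter [2], Lukasiewicz [6] avoided this for credal networks by maximizing entropy one variable at a time. He proved that the result respects the independencies of the graph and does not depend on the topological ordering. But the new rule is not covered by the classical uniqueness theorems, and it has competitors, such as the centre of mass proposal of Paris [8].

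Related sequential rules appear in Williamson [17] and Sun et al. [13]. Williamson assumes entropy maximization and adds causal irrelevance as a constraint. Janzing [3] derives the rule for a cause–effect pair from uniform priors on causes and on functions, together with a postulate on separating constraints. He also reports difficulties in extending it to arbitrary graphs.

Two questions thus remain. Is sequential maximum entropy the only consistent answer to the causality problem? And can a better rule handle general constraints without ranking unrelated variables? We answer both for four principles that presuppose neither entropy, nor maximization, nor continuity. Our results are these:

- For a single variable, three of the principles already force maximum entropy.
- For every graph, the four principles force Lukasiewicz's model on every credal network. Its conditional independencies are derived rather than assumed.
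- For arbitrary linear constraints, they force a distribution that factorizes along the causal order iff all topological orderings produce it. In particular, they determine the rule completely when the causal order is linear.
- Every rule obeying them has a unique clock and essentially unique weights. These determine the rule on constraints on single-variable marginals and, for forests, on constraints on path marginals.
- A rule without priorities among unrelated variables exists iff the causal order is layered.

Section 2 states the principles, and Section 3 treats a single variable. Section 4 contains the uniqueness theorem and Section 5 the hidden clock. Examples and an outlook follow in Sections 6 and 7. Complete proofs are in the appendix.

## 2 TECHNICAL PRELIMINARIES

### 2.1 KNOWLEDGE BASES

Fix a directed acyclic graph $D$ on a finite set $V$ of variables. We write $s\prec t$, and call $s$ a *cause* of $t$ and $t$ an *effect* of $s$, iff a nonempty directed path leads from $s$ to $t$. Two distinct variables are *unrelated* iff neither is a cause of the other. Let $an(t)$ be the set of causes of $t$, and let ${\downarrow}t=an(t)\cup\{t\}$. A set is *ancestral* iff it contains the causes of its members.

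A *frame* $\Omega=\prod_t\Omega_t$ gives each variable a finite nonempty domain. A variable is *idle* iff its domain is a singleton. A distribution on $W\subseteq V$, such as a marginal $P_W$, is regarded as a distribution on a frame in which all other variables are idle. A *knowledge base* is a nonempty convex polytope of distributions on a frame. The segment between $P$ and $Q$ is denoted $[P,Q]$.

A *table* $\kappa$ for $t$ assigns a distribution $\kappa_c$ on $\Omega_t$ to each instantiation $c$ of $an(t)$. For a measure $p$ on a set $U$ with $an(t)\subseteq U\subseteq V\setminus\{t\}$, put
$$(p\cdot\kappa)(x_U,x_t)=p(x_U)\,\kappa_{x_{an(t)}}(x_t).$$
A distribution is *ancestrally Markov* iff it is a product of tables, one for each variable. Every Bayesian network over $D$ has this property.

### 2.2 CREDAL NETWORKS

A *credal network* over $D$ specifies a nonempty polytope of distributions on $\Omega_t$ for each $t$ and each instantiation of its parents. Its knowledge base consists of all joint distributions whose conditional distributions, where defined, lie in these polytopes. No independencies are imposed.

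### 2.3 SEQUENTIAL MAXIMUM ENTROPY MODELS

A *clock* $L=(L_1,\dots,L_k)$ is an ordered partition of $V$ into *layers*, with every cause in an earlier layer than its effects. Put $V_i=L_1\cup\dots\cup L_i$, and let $H$ denote Shannon entropy. We define $N_L(K)$ as the unique $Q\in K$ that *successively maximizes*
$$H(Q_{V_1}),\ H(Q_{V_2}),\ \dots,\ H(Q_{V_k}).$$
That is, each objective is maximized among the maximizers of the previous ones.

A clock with singleton layers is a topological ordering. We then call $N_L(K)$ the *sequential ME-model* of $K$ for this ordering.

### 2.4 INFERENCE PROCESSES

An *inference process* $N$ selects a member $N(K)$ of every knowledge base $K$ on every frame. We call it *causal* iff it obeys the following four principles.

A *renaming* is a map $\sigma:\Omega\to\Omega'$ such that $\sigma(x)_t$ depends only on $x_{\downarrow t}$ and is a bijective function of $x_t$ for each fixed $x_{an(t)}$. That is, values are relabelled, and the labels may depend on the causes.

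**Principle 1 (Renaming)** $N(\sigma K)=\sigma N(K)$ for every renaming $\sigma$.

**Principle 2 (Obstinacy)** If $N(K)\in K'\subseteq K$, then $N(K')=N(K)$.

Two systems over $D$ combine into one with the domains $\Omega_t\times\Omega'_t$. Let $K*K'$ contain all distributions of the combined system whose two marginals lie in $K$ and $K'$.

**Principle 3 (Independence)** $N(K*K')=N(K)\otimes N(K')$.

Suppose that $t$ and all its effects are idle in the frame of $K$. Give $t$ a new domain and a table $\kappa$, and put
$$K\wedge\kappa=\{Q\mid Q_{V\setminus\{t\}}\in K,\ Q_{\downarrow t}=Q_{an(t)}\cdot\kappa\}.$$

**Principle 4 (Causal irrelevance)** $N(K\wedge\kappa)_{V\setminus\{t\}}=N(K)$.

Principles 1–3 adapt classical requirements [9, 12]. Principle 3 is the strong reading of system independence; see [16, 4] for the weak one. Principle 4 is the demand behind the causality problem [10, 2, 6], and a special case of Williamson's causal irrelevance [17].

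The principles are consistent on every graph.

**Theorem 2.1** *For every clock $L$, the process $N_L$ is causal.*

## 3 GLOBAL MAXIMUM ENTROPY

We first consider one variable, where causality plays no role.

**Theorem 3.1** *Let $N$ obey Principles 1–3. If all variables but one are idle in the frame of $K$, then $N(K)$ is the member of $K$ of greatest entropy.*

The proof works with many copies of a system. This idea comes from Tikochinsky et al. [14] and from the characterization of Gibbs states by complete passivity [11, 5]. Unlike [9], we use neither relativisation nor continuity, though our knowledge bases may contain inequalities. Avoiding continuity is necessary here, since no causal process is continuous once $D$ has an arrow (Example 6.3).

Global maximum entropy obeys Principles 1–3 on every graph. So the gap between it and the results below is due to Principle 4 alone.

## 4 SEQUENTIAL MAXIMUM ENTROPY

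### 4.1 MAIN IDEAS

Principle 4 concerns only fully known tables. A general knowledge base, however, may offer a trade between the entropy of a cause and that of an effect. We must show that a causal process never gives up any of the former, however much of the latter it would gain.

We place the given system beside auxiliary systems on which $N$ is already known, and swap values between them. By Principles 1–3, a random choice of swaps that keeps every system inside its knowledge base cannot change the joint distribution. Yet if $N$ accepted the trade, we could build such swaps that do change it. The key step turns any slack at the causes into an unbounded amount of slack at the effect.

Auxiliary systems that may become correlated are also used by Müller and Pastena [7]. Storing one response for each instantiation of the causes goes back to Hunter's counterfactuals [2].

### 4.2 GENERAL KNOWLEDGE BASES

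Our first main result says that factorization and order independence, which Lukasiewicz established for credal networks, leave no alternative on any knowledge base.

**Theorem 4.1** *Let $K$ be a knowledge base, and let $P\in K$ be ancestrally Markov. The following are equivalent:*

*(i) $N(K)=P$ for every causal inference process $N$.*

*(ii) $P$ is the sequential ME-model of $K$ for every topological ordering.*

*(iii) For every $t$, the distribution $P$ maximizes $H(Q_{\downarrow t})$ among all $Q\in K$ with $Q_{an(t)}=P_{an(t)}$.*

For a linear causal order, every distribution is ancestrally Markov and all orderings agree. This gives a complete characterization.

**Corollary 4.2** *If $\prec$ linearly orders the non-idle variables, then every causal inference process selects the sequential ME-model of every knowledge base.*

### 4.3 CREDAL NETWORKS

For credal networks, uniqueness holds on every graph.

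**Corollary 4.3** *Let $K$ be the knowledge base of a credal network. Every causal inference process selects the Bayesian network obtained by replacing each local polytope with its member of greatest entropy.*

By [6, Theorem 4.5], this is precisely Lukasiewicz's model.

## 5 THE HIDDEN CLOCK

We now turn to knowledge bases on which the orderings may disagree.

### 5.1 REPRESENTATION

A knowledge base is *marginal* iff membership of $Q$ depends only on $(Q_t)_{t\in V}$. It is a *path knowledge base* iff membership depends only on $(Q_{\downarrow t})_{t\in V}$. In both cases, one constraint may link several marginals. The graph $D$ is a *forest* iff each variable has at most one parent. A credal tree with additional diagnostic conditionals and marginal probabilities is an example of a path knowledge base.

**Theorem 5.1** *For every causal inference process $N$, there are a clock $(L_1,\dots,L_k)$ and weights $w_t>0$ with the following properties.*

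*(a) For every marginal knowledge base $K$, $N(K)$ is the product distribution that successively maximizes $\sum_{t\in L_i}w_tH(Q_t)$, $i=1,\dots,k$, over $K$.*

*(b) If $D$ is a forest and $K$ a path knowledge base, then $N(K)$ is the ancestrally Markov distribution that successively maximizes $\sum_{t\in L_i}w_tH(Q_{\downarrow t})$, $i=1,\dots,k$, over $K$.*

*The clock is unique, and the weights are unique up to one factor per layer. Every clock occurs with every choice of weights.*

### 5.2 PRIORITY AMONG UNRELATED VARIABLES

The clock can be read off from simple tests. Let $s$ and $t$ be binary, let all other variables be idle, and put
$$T_{st}=\{Q\mid Q_s(1)+Q_t(1)=1/2\}.$$
We say that $s$ *overrides* $t$ iff $N(T_{st})$ has $Q_s(1)=1/2$ and $Q_t(1)=0$. Symmetric information then yields total ignorance about $s$ and certainty about $t$. This happens iff $s$ lies in an earlier layer than $t$.

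Call $D$ *layered* iff it has a clock in which $s\prec t$ whenever $s$ is in an earlier layer than $t$.

**Corollary 5.2** *There is a causal inference process in which no variable overrides an unrelated one iff $D$ is layered.*

On layered graphs, one more principle removes all remaining freedom.

**Principle 5 (Merging)** If two non-idle variables have the same non-idle causes and effects, then $N$ commutes with storing both values in either variable and making the other idle.

**Corollary 5.3** *A process obeying Principles 1–5 exists iff $D$ is layered. It is then unique, and equals $N_L$ for the layers $L$ of $D$.*

## 6 EXAMPLES

All variables in this section are binary.

**Example 6.1** Let $D$ be $A\to C\leftarrow B$, and suppose that
$$Pr(C{=}1\mid A{=}1,B{=}1)=0.9,\qquad Pr(C{=}1)=0.3.$$
This is not a credal network. Let $A$ and $B$ be independent and uniform, and let $C=1$ have probability $0.1$ under each of the three remaining instantiations. This distribution satisfies Theorem 4.1(iii), so every causal process selects it.

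Now replace $0.3$ by $0.1$. Then $Pr(A{=}1,B{=}1)\le 1/9$. The two orderings give $(Pr(A{=}1),Pr(B{=}1))=(1/2,13/36)$ and $(13/36,1/2)$, so Principles 1–4 do not decide. Since $D$ is layered, Principle 5 does. It assigns $1/9$ to $A=B=1$ and $8/27$ to each other instantiation.

**Example 6.2** A burglary and an earthquake can each trigger an alarm, and the earthquake can also cause a radio report. Every clock puts the earthquake before the report, so the burglary cannot share a layer with both. Every causal process therefore imposes an absolute priority between the burglary and a variable unrelated to it.

**Example 6.3** Let $A\to B$, and let $K_\delta$ be given by $Pr(A{=}1)=1/2-\delta\,Pr(B{=}1)$. By Corollary 4.2, every causal process gives $Pr(B{=}1)=0$ for $\delta>0$, but $Pr(B{=}1)=1/2$ for $\delta=0$. So continuity in the knowledge base contradicts Principles 1–4.

## 7 SUMMARY AND OUTLOOK

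Four principles force sequential maximum entropy on credal networks, and wherever else its result is ancestrally Markov and independent of the ordering. They also force a clock, so that priorities among unrelated variables are avoidable only on layered graphs.

We have not classified causal processes on all knowledge bases. It remains open how they may trade correlations among unrelated variables against entropies. Our proofs also apply the principles to auxiliary knowledge bases that are not credal networks. It would be interesting to find the smallest domain that suffices.

## APPENDIX: PROOFS

By Principle 1, we may ignore the names of idle values and the bracketing of tuples. We write $[c]$ for the point mass at $c$, and $P(c)$ for the probability of an instantiation $c$.

### A.1 EXISTENCE

**Proof of Theorem 2.1.** We also treat a weighted variant $N_{L,w}$, with $w_t>0$. It inserts the objective $\sum_{t\in L_i}w_tH(Q_{V_{i-1}\cup\{t\}})$ just before $H(Q_{V_i})$, where $V_0=\emptyset$.

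In both processes, every objective is a positive combination of terms $H(Q_B)$ with $V_{i-1}\subseteq B\subseteq V_i$. Such sets $B$ are ancestral. By strict concavity, each maximization fixes exactly the marginals that it involves. So the candidates at any stage are the members of $K$ that agree with the final selection on all sets used earlier.

A renaming induces a bijection on the instantiations of each ancestral set, which gives Principle 1. Principle 2 holds for any successive maximization with a unique result.

For Principle 3, let $P$ and $P'$ be the two selections. Suppose that $S\in K*K'$ agrees with $P\otimes P'$ on the earlier sets. Then its two marginals are still candidates in $K$ and $K'$. By subadditivity of entropy, the current objective at $S$ is at most its value at $P\otimes P'$. So $P\otimes P'$ survives every stage.

For Principle 4, let $P$ be the selection from $K$. Suppose that $S\in K\wedge\kappa$ agrees with $P\cdot\kappa$ on the earlier sets. Then $S_{V\setminus\{t\}}$ is still a candidate in $K$. If $t\in B$, then $an(t)\subseteq V_{i-1}$, and so
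$$H(S_B)\le H(S_{B\setminus\{t\}})+\sum_cP(c)H(\kappa_c),$$
with equality for $S=P\cdot\kappa$. So $P\cdot\kappa$ survives every stage. ∎

### A.2 EXCHANGES

From now on, $N$ obeys Principles 1–3.

A *direction* at $P$ is a signed measure $d$ such that $P+\varepsilon d$ is a distribution for some $\varepsilon>0$. For $P\in K$, it *points into* $K$ iff $P+\varepsilon d\in K$ for some $\varepsilon>0$. Its *slope*
$$g(P,d)=-\sum_{x:\,d(x)\ne0}d(x)\log P(x)\ \in(-\infty,\infty]$$
is the right derivative of $H(P+\varepsilon d)$ at $0$. By concavity, $H(P+\varepsilon d)\le H(P)+\varepsilon g(P,d)$.

Directions $d_i$ at $p_i$ define the *product direction* $d=\sum_i d_i\otimes\bigotimes_{j\ne i}p_j$ at $\bigotimes_ip_i$. Direct calculation gives
$$g\Big(\bigotimes_ip_i,\,d\Big)=\sum_ig(p_i,d_i).\tag{1}$$
Likewise, if $Q_{an(t)}=P_{an(t)}$ and $P_{\downarrow t}=P_{an(t)}\cdot\pi$, then
$$g(P_{\downarrow t},Q_{\downarrow t}-P_{\downarrow t})=\sum_{c:\,P(c)>0}P(c)\,g(\pi_c,\,Q(\cdot|c)-\pi_c),\tag{2}$$
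where $Q(\cdot|c)$ is the conditional distribution of $t$. Both identities include the value $\infty$.

An *exchange* is a renaming of a frame onto itself that is its own inverse. Its *shift* at $R$ is $\sigma R-R$. A nonnegative combination of shifts is a direction at $R$, and its marginals are directions at the marginals of $R$.

**Lemma A.1** *Let $R_i=N(K_i)$ for finitely many systems $i$, and let $R=\bigotimes_iR_i$. Let $\sigma_1,\dots,\sigma_l$ be exchanges of the combined frame, with weights $a_j\ge0$. Suppose that the marginal of $\sum_ja_j(\sigma_jR-R)$ on each system $i$ points into $K_i$. Then $\sigma_jR=R$ whenever $a_j>0$.*

**Proof.** Call these marginals $d_i$. After scaling down the weights, we have $R_i+d_i\in K_i$ and $a_0:=1-\sum_{j\ge1}a_j\ge0$. Let $\sigma_0$ be the identity.

Add a system with domain $\{0,\dots,l\}$ at every variable. Its known distribution $Z$ gives probability $a_j$ to $(j,\dots,j)$. By Principle 3, $S=R\otimes Z$ is selected from the combination $K^*$ of all $K_i$ and $\{Z\}$.

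Define a renaming by $\sigma(x,z)_t=(\sigma_{z_t}(x)_t,\,z_t)$. Then
$$\sigma S=\sum_ja_j\,\sigma_jR\otimes[j,\dots,j]\qquad\text{and}\qquad\sigma\sigma S=S.$$
The marginals of $\sigma S$ are $R_i+d_i$ and $Z$, so $\sigma S\in K^*$. Principle 2 gives $N([S,\sigma S])=S$. This segment is invariant under $\sigma$, so Principle 1 gives $\sigma S=S$. ∎

For a linear map $\Lambda$, let $\langle P,Q\rangle_\Lambda$ be the knowledge base of all distributions $R$ with $\Lambda R\in[\Lambda P,\Lambda Q]$.

**Lemma A.2** *Let $\Lambda P\ne\Lambda Q$ and $M=(P+Q)/2$. If $\Lambda N(\langle P,Q\rangle_\Lambda)=\Lambda P$, then $\Lambda N(\langle M,Q\rangle_\Lambda)=\Lambda M$.*

**Proof.** Call the two selections $R$ and $R'$. They differ, since $\Lambda P\notin[\Lambda M,\Lambda Q]$. Swapping the two systems shifts them by $R'-R$ and $R-R'$. The first shift points into $\langle P,Q\rangle_\Lambda$. If $\Lambda R'\neq\Lambda M$, then the second points into $\langle M,Q\rangle_\Lambda$, which contradicts Lemma A.1. ∎

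### A.3 SINGLE VARIABLES

**Lemma A.3** *Let $N(K)=\bigotimes_{t\in V}p_t$. Let $d\ne0$ be a product direction with $g(p_t,d_t)>0$ whenever $d_t\ne0$. Then $d$ does not point into $K$.*

**Proof.** Fix $t$ with $d_t\neq0$, and write $p=p_t$. Consider the space of vectors on $\operatorname{supp}p\cup\operatorname{supp}d_t$ with sum zero. Call such a vector $v$ *good* iff $v\ge0$ outside $\operatorname{supp}p$ and $g(p,v)>0$.

All vectors near $d_t$ are good. Indeed, either $\operatorname{supp}d_t\subseteq\operatorname{supp}p$ and the slope is linear on this space, or all nearby vectors are strictly positive on $\operatorname{supp}d_t\setminus\operatorname{supp}p$ and have slope $\infty$. So $d_t$ lies in a simplex with good rational vertices, and is a positive combination of finitely many good integer vectors.

For each such $v$, form a word $x$ that lists every value $a$ with $v(a)<0$ exactly $|v(a)|$ times. Form $y$ in the same way from the positive entries. Pad both with a letter from $\operatorname{supp}p$ to a length $m$, the same for all $t$ and $v$. Since $v$ is good,
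$$\delta=p^{\otimes m}(x)-p^{\otimes m}(y)>0.$$

Take $m$ copies of the system. Transposing $x$ and $y$ at the variable $t$ is an exchange. It shifts copy $i$ by $\delta([y_i]-[x_i])\otimes\bigotimes_{s\ne t}p_s$. The transpositions for the $m$ simultaneous rotations of $x$ and $y$ therefore shift every copy by $\delta v\otimes\bigotimes_{s\ne t}p_s$ in total.

Hence a positive combination of exchanges with nonzero shifts moves every copy by exactly $d$. By Lemma A.1, $d$ cannot point into $K$. ∎

**Proof of Theorem 3.1.** Let $p=N(K)$ and $q\in K$. If $H(q)>H(p)$, then $q-p$ has positive slope and points into $K$. This contradicts Lemma A.3. ∎

Applying Theorem 3.1 to a segment $[F,F+\varepsilon e]$ yields:

(∗) If $F$ is a distribution on one variable and $g(F,e)\le0$, then $e$ points into a knowledge base from which $F$ is selected.

### A.4 UNIQUENESS

Given a system $R$ and a table $\kappa$ for $t$, place the auxiliary system $F=\bigotimes_c\kappa_c$ on the variable $t$. Its values are tuples $(f_c)_c$. The *table exchange* swaps $x_t$ with $f_c$, where $c=x_{an(t)}$. It shifts $R$ by $R_{V\setminus\{t\}}\cdot\kappa-R$. It shifts $F$ by the product direction with components $R(c)(R(\cdot|c)-\kappa_c)$, read as $0$ when $R(c)=0$. So (1), (∗), and Lemma A.1 give:

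**Lemma A.4** *Let $R=N(K)$. If $R_{V\setminus\{t\}}\cdot\kappa\in K$ and $\sum_{c:\,R(c)>0}R(c)\,g(\kappa_c,R(\cdot|c)-\kappa_c)\le0$, then $R=R_{V\setminus\{t\}}\cdot\kappa$.*

From now on, $N$ is causal. For the knowledge base $K\wedge\kappa$, all slopes in Lemma A.4 vanish. Together with Principle 4, this yields
$$N(K\wedge\kappa)=N(K)\cdot\kappa.\tag{3}$$

The next lemma is the key step. Its case (b) puts no restriction on the entropy that $Q$ offers at $t$.

**Lemma A.5** *Let all effects of $t$ be idle, and put $U=V\setminus\{t\}$ and $A=an(t)$. Let $P=p\cdot\pi$, with $p=P_U$, and let $Q$ be a distribution on the same frame with $N([p,Q_U])=p$. Suppose that*

*(a) $Q_A=P_A$ and $g(P_{\downarrow t},Q_{\downarrow t}-P_{\downarrow t})\le0$, or*

*(b) $Q_A\ne P_A$.*

*Then $N([P,Q])=P$.*

**Proof of (a).** Let $K$ contain all $R$ with $R_U\in[p,Q_U]$ and $R_{\downarrow t}\in[P_{\downarrow t},Q_{\downarrow t}]$. Both $[P,Q]$ and $[p,Q_U]\wedge\pi$ are subsets of $K$.

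Let $R=N(K)$. By (2), Lemma A.4 applies and gives $R=R_U\cdot\pi$. So $R\in[p,Q_U]\wedge\pi$, and Principle 2 and (3) give $R=p\cdot\pi=P$. The claim follows by Principle 2.

**Proof of (b).** Let $\Lambda R=(R_U,R_{\downarrow t})$ and $K=\langle P,Q\rangle_\Lambda$. Put $R=N(K)$ and $r=R_U$. Define $\kappa_c=R(\cdot|c)$ if $r(c)>0$, and $\kappa_c=\pi_c$ otherwise. Since $\Lambda(r\cdot\kappa)=\Lambda R$, Lemma A.4 gives $R=r\cdot\kappa$.

If $\Lambda R=\Lambda P$, then $R=P$, and Principle 2 finishes the proof. So suppose otherwise. Then $r_A\ne p_A$, and $N([p,r])=p$ by Principle 2. For $q=(p+r)/2$, Lemma A.2 with the identity map gives $N([q,r])=q$. We derive a contradiction using two auxiliary systems.

*The systems.* Let $m$ be an integer, to be chosen later. Let $T(\theta)$ be the distribution on $\{0,\dots,m\}$ with mass $1-\theta$ at $0$ and mass $\theta/m$ elsewhere. It is affine in $\theta$. Put $\theta_c=3/5$ if $r(c)>q(c)$, and $\theta_c=2/5$ otherwise. Define
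$$\bar\theta=\sum_cq(c)\theta_c,\qquad\gamma=\sum_c(r(c)-q(c))\theta_c,\qquad\varphi_c=2\theta_c-\bar\theta.$$
Then $\gamma>0$, because $r_A\ne q_A$, and $1/5\le\varphi_c\le4/5$.

The first auxiliary system is $S=q\cdot\lambda$, where $\lambda_c=\kappa_c\otimes T(\theta_c)$. Its value at $t$ is a pair, whose second entry we call $z$. By (3), $S=N([q,r]\wedge\lambda)$.

The second auxiliary system $F$ lives on $t$ alone. It is the product of the factors $T(\varphi_c)$ and $\nu_c=(\kappa_c+\pi_c)/2$ over all $c$ with $r(c)>0$.

*The exchanges.* We use three kinds of exchanges on $R\otimes S\otimes F$. The shifts below include the weights.

1. With weight $1$, swap all values of $R$ with those of $S$, leaving $z$ in place. This shifts $R$ by $(q-r)\cdot\kappa$, and $S$ by $(r\cdot\kappa)\otimes T(\bar\theta)-q\cdot\lambda$.

2. For each $c$ with $r(c)>0$, with weight $r(c)/q(c)$: if the causes of $t$ in $S$ have the value $c$, swap $z$ with the value of the factor $T(\varphi_c)$. The shift of $S$ has marginal $0$ on $U$, and marginal $r(c)\,[c]\otimes\kappa_c\otimes(T(\theta_c)-T(\bar\theta))$ on ${\downarrow}t$. The factor is shifted by $r(c)(T(\bar\theta)-T(\theta_c))$.

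3. For each $c$ with $r(c)>0$, with weight $p(c)/r(c)$: if the causes of $t$ in $R$ have the value $c$, swap the value of $t$ in $R$ with that of the factor $\nu_c$. The shift of $R$ has marginal $0$ on $U$, and marginal $\frac12p(c)\,[c]\otimes(\pi_c-\kappa_c)$ on ${\downarrow}t$. The factor is shifted by $p(c)(\kappa_c-\nu_c)$.

*The total shifts.* The total shift of $R$ has marginal $\frac12(p-r)$ on $U$. Since $\kappa_c=\pi_c$ whenever $r(c)=0$, its marginal on ${\downarrow}t$ is
$$\tfrac12(p_A-r_A)\cdot\kappa+\tfrac12(p_A\cdot\pi-p_A\cdot\kappa)=\tfrac12(P-R)_{\downarrow t}.$$
Its image under $\Lambda$ is thus $\frac12\Lambda(P-R)$, so it points into $K$.

The total shift of $S$ has marginal $r-q$ on $U$. On ${\downarrow}t$, the terms with $T(\bar\theta)$ cancel and leave $(r_A-q_A)\cdot\lambda$. So it points into $[q,r]\wedge\lambda$.

Each exchange touches at most one factor of $F$, so the total shift of $F$ is a product direction. By (1), its slope is
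$$\sum_{c:\,r(c)>0}\Big(r(c)(\bar\theta-\theta_c)\log\frac{m(1-\varphi_c)}{\varphi_c}+p(c)\,g(\nu_c,\kappa_c-\nu_c)\Big)=-\gamma\log m+C.$$
Here $C$ does not depend on $m$, and it is finite because $\operatorname{supp}\kappa_c\subseteq\operatorname{supp}\nu_c$. For large $m$ the slope is negative, and (∗) applies.

By Lemma A.1, the first exchange has shift zero. Thus $q=r$, a contradiction. ∎

**Proof of Theorem 4.1.** Theorem 2.1 shows that (i) implies (ii). To obtain (iii) from (ii), take an ordering that lists $an(t)$ first and $t$ next.

Assume (iii), and let $Q=N(K)$. By (iii) and the convexity of $K$, every variable $s$ satisfies
$$Q_{an(s)}=P_{an(s)}\ \Longrightarrow\ g(P_{\downarrow s},Q_{\downarrow s}-P_{\downarrow s})\le0.\tag{4}$$
We show that (4) implies $N([P,Q])=P$ for every ancestrally Markov $P$ and every $Q$. Principle 2 then gives $Q=P$.

We use induction on the number of non-idle variables. The claim is trivial if there are none. Otherwise, choose a non-idle $t$ whose effects are idle, and put $U=V\setminus\{t\}$. Then $P=P_U\cdot\pi$ for a table $\pi$, and $P_U$ is ancestrally Markov.

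The pair $(P_U,Q_U)$ inherits (4). The condition is unchanged if $t\notin{\downarrow}s$. Otherwise $s$ is now idle, so the direction in (4) vanishes whenever the premise holds. By induction, $N([P_U,Q_U])=P_U$. By (4) for $t$, one of the two cases of Lemma A.5 applies. ∎

**Proof of Corollary 4.3.** The Bayesian network $P$ lies in $K$ and is ancestrally Markov. Let $Q\in K$ with $Q_{an(t)}=P_{an(t)}$, and let $pa(t)$ denote the parents of $t$. The conditional entropies satisfy
$$H_Q(t\mid an(t))\le H_Q(t\mid pa(t))\le H_P(t\mid pa(t))=H_P(t\mid an(t)).$$
The second inequality holds because the parents have the same distribution under $P$ and $Q$, and each local distribution of $P$ has greatest entropy. This is condition (iii). ∎

### A.5 THE CLOCK

**Proof of Theorem 5.1(a).** Let $K$ be marginal and $R=N(K)$. The combination of the singletons $\{R_t\}$ contains $R$ and is contained in $K$. By Principles 2 and 3, $R=\bigotimes_tR_t$.

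*Layers and weights.* For nonempty $W\subseteq V$, define $C_W\subseteq\mathbb R^W$ as follows. Take any knowledge base, on any frame, whose selection is a product $\bigotimes_tp_t$. Take any product direction that points into it, has finite slopes, and has $d_t=0$ outside $W$. Then $C_W$ consists of all resulting vectors $(g(p_t,d_t))_{t\in W}$.

The set $C_W$ contains $0$ and is closed under positive scaling. It is also closed under addition. Indeed, if $d$ points into $K$ at $R=N(K)$ and $d'$ into $K'$ at $R'=N(K')$, then $d\otimes R'+R\otimes d'$ points into $K*K'$ at its selection $R\otimes R'$. This is again a product direction, and the slopes add by (1).

By Lemma A.3, the convex cone $C_W$ misses the open positive orthant. By separation, there is a nonzero vector $w\ge0$ with $w\cdot u\le0$ for all $u\in C_W$.

Apply this to $W=V$. Let $L_1$ be the support of $w$, and keep its entries as weights. Repeat with $W=V\setminus L_1$, and so on. We obtain an ordered partition and positive weights with
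$$\sum_{t\in L_i}w_tu_t\le0\qquad\text{for all }u\in C_{L_i\cup\dots\cup L_k}.\tag{5}$$

*The formula.* For marginal $K$, the successive maximization in (a) fixes all marginals $P_t$. Their product $P$ lies in $K$. Suppose that $R=N(K)\ne P$, and let $L_i$ be the first layer that contains a variable with $R_t\ne P_t$.

Let $\Lambda$ list the single-variable marginals, and put $M=(R+P)/2$. Principle 2 gives $N(\langle R,P\rangle_\Lambda)=R$. By Lemma A.2 and the first paragraph, $N(\langle M,P\rangle_\Lambda)=\bigotimes_tM_t$.

The product direction with $d_t=P_t-M_t$ points into this knowledge base. Its slopes are finite, and $d_t=0$ before the layer $L_i$. By (5) and concavity,
$$\sum_{t\in L_i}w_tH(P_t)\le\sum_{t\in L_i}w_tH(M_t).$$
But $M\in K$ has the same marginals as $P$ in the earlier layers, and not in $L_i$. This contradicts the uniqueness of the maximizing marginals.

*The partition is a unique clock.* Apply the formula to $T_{st}$, and let $a$ be the selected probability of $s=1$. If $s$ is in an earlier layer than $t$, then $a=1/2$. If it is in a later layer, then $a=0$. If the layers coincide, then $0<a<1/2$ and
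$$w_s\,h'(a)=w_t\,h'(1/2-a),$$
where $h$ is the binary entropy. Since $h'>0$ on $(0,1/2)$, the process determines the layers and the weight ratios within them.

If $s\prec t$, then Corollary 4.2 gives $a=1/2$. So the partition is a clock. Finally, the same tests show that the process $N_{L,w}$ of Section A.1 has the clock $L$ and the weights $w$. ∎

**Proof of Theorem 5.1(b).** In a forest, $an(t)$ is empty or equals ${\downarrow}s$ for the parent $s$ of $t$. So the product of the tables of any distribution has the same path marginals as that distribution. The successive maximization in (b) fixes all path marginals. It therefore determines a unique ancestrally Markov $P\in K$, with tables $\pi_t$.

Let $Q=N(K)$. By Principle 2, it suffices to prove $N([P,Q])=P$. Put
$$W=\{t\mid Q_{an(t)}=P_{an(t)}\},\qquad E=\{t\in W\mid Q_{\downarrow t}\ne P_{\downarrow t}\}.$$
The set $W$ is ancestral, and no member of $E$ has an effect in $W$. It is enough to prove $N([P_W,Q_W])=P_W$, since Lemma A.5(b) then adds the other variables in topological order.

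Let $\Lambda R=(R_{\downarrow t})_{t\in W}$ and $K'=\langle P_W,Q_W\rangle_\Lambda$. Put $R=N(K')$, so that $\Lambda R=\Lambda P_W+u\,\Lambda(Q_W-P_W)$ for some $u\in[0,1]$. We claim that $\Lambda R=\Lambda P_W$. This is clear if $E$ is empty, so assume that it is not.

For each $t\in E$, take the auxiliary system $F_t=\bigotimes_c\pi_{t,c}$, and put $F=\bigotimes_{t\in E}F_t$. Performing all their table exchanges at once is an exchange, since the members of $E$ are unrelated. It turns $R$ into a distribution with image $\Lambda P_W$, so the shift of $R$ points into $K'$.

The shift of $F$ has marginal $u\,e_t$ at $t$, where $e_t$ is the product direction at $F_t$ with components $P(c)(Q(\cdot|c)-\pi_{t,c})$. We have $e_t\ne0$, and by (1) and (2),
$$g(F_t,e_t)=g(P_{\downarrow t},Q_{\downarrow t}-P_{\downarrow t}).$$
This shift points into the marginal knowledge base $K''$ of all distributions on $E$ with marginals $F_t+v\,e_t$ for a common $v\in[0,1]$.

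Let $L_i$ be the first layer that contains any $t\in V$ with $Q_{\downarrow t}\ne P_{\downarrow t}$. Parents lie in earlier layers, so $L_i\subseteq W$. Hence $L_i$ is also the first layer that meets $E$. The optimality of $P$ gives
$$\sum_{t\in L_i\cap E}w_t\,g(F_t,e_t)\le0.$$
By part (a) and strict concavity in $v$, we have $N(K'')=F$. Lemma A.1 now gives $u\,e_t=0$ for all $t\in E$. So $u=0$, which proves the claim.

Thus $R$ lies in $K_0=\{S\mid\Lambda S=\Lambda P_W\}\subseteq K'$. On $K_0$, the distribution $P_W$ trivially satisfies Theorem 4.1(iii). By Principle 2, $R=N(K_0)=P_W$, and hence $N([P_W,Q_W])=P_W$. ∎

**Proof of Corollary 5.2.** By the tests above, $s$ overrides $t$ iff it lies in an earlier layer of the clock of $N$. If this happens only for related variables, then that clock shows that $D$ is layered. Conversely, if $D$ is layered by $L$, then $N_L$ selects $Q_s(1)=Q_t(1)=1/4$ from $T_{st}$ for all unrelated $s$ and $t$. ∎

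**Proof of Corollary 5.3.** Let $N$ obey Principles 1–5. For unrelated $s$ and $t$, merging and Theorem 3.1 give $Q_s(1)=Q_t(1)=1/4$ on $T_{st}$. By Corollary 5.2, $D$ is layered, say by $L$.

In any frame, we may then merge the non-idle variables of each layer into one. The remaining non-idle variables are linearly ordered, and Corollary 4.2 gives $N=N_L$.

Conversely, let $D$ be layered by $L$. Two variables that may be merged are unrelated, so they share a layer. Merging them preserves every objective $H(Q_{V_i})$. Hence $N_L$ obeys Principle 5. ∎

## References

[1] I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Ann. Statist.*, 19:2032–2066, 1991.

[2] D. Hunter. Causality and maximum entropy updating. *Int. J. Approx. Reasoning*, 3:87–114, 1989.

[3] D. Janzing. Causal versions of maximum entropy and principle of insufficient reason. arXiv:2102.03906, 2021.

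[4] P. Jizba and J. Korbel. System independence and non-product models in maximum-entropy inference. arXiv:2612.12117, 2026.

[5] A. Lenard. Thermodynamical proof of the Gibbs formula for elementary quantum systems. *J. Stat. Phys.*, 19:575–586, 1978.

[6] T. Lukasiewicz. Credal networks under maximum entropy. In *Proc. UAI*, 2000. arXiv:1301.3873.

[7] M. P. Müller and M. Pastena. A generalization of majorization that characterizes Shannon entropy. arXiv:1507.06900, 2015.

[8] J. B. Paris. On filling-in missing conditional probabilities in causal networks. *Int. J. Uncertain. Fuzziness Knowl.-Based Syst.*, 13:263–280, 2005.

[9] J. B. Paris and A. Vencovská. A note on the inevitability of maximum entropy. *Int. J. Approx. Reasoning*, 4:183–223, 1990.

[10] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[11] W. Pusz and S. L. Woronowicz. Passive states and KMS states for general quantum systems. *Comm. Math. Phys.*, 58:273–290, 1978.

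[12] J. E. Shore and R. W. Johnson. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inf. Theory*, 26:26–37, 1980.

[13] X. Sun, D. Janzing, and B. Schölkopf. Causal inference by choosing graphs with most plausible Markov kernels. In *Proc. 9th Int. Symp. on Artificial Intelligence and Mathematics*, 2006.

[14] Y. Tikochinsky, N. Z. Tishby, and R. D. Levine. Consistent inference of probabilities for reproducible experiments. *Phys. Rev. Lett.*, 52:1357–1360, 1984.

[15] R. Trésor, T. van de Laar, and B. de Vries. Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551, 2026.

[16] J. Uffink. Can the maximum entropy principle be explained as a consistency requirement? *Stud. Hist. Philos. Mod. Phys.*, 26:223–261, 1995.

[17] J. Williamson. *Bayesian Nets and Causality*. Oxford University Press, 2005.
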